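# Total Variation Convergence of Distributional Temporal Difference Learning and the Critical Step-Size Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-parametric distributional temporal difference learning (NTD) estimates the return distribution of a policy at the minimax rate in the 1-Wasserstein distance. When NTD is started from a density, all its iterates have densities, although no step of the algorithm smooths them. We ask whether these densities converge to the return density. For step sizes of order $t^{-\kappa}$, the answer changes at $\kappa=1/3$.

For $\kappa>1/3$, we prove almost sure convergence in total variation on every tabular Markov decision process with finitely many reward values and absolutely continuous returns. The data may come from a generative model or from one trajectory. For arbitrary reward laws, uniformly sampled states and return densities of any positive Sobolev regularity, we obtain the rate $T^{-\min\{3\kappa-1,\,1-\kappa\}/4}$, with an extra factor $\sqrt{\log T}$ at $\kappa=1/2$. A one-state example attains this rate, and on the same example convergence fails at $\kappa=1/3$. For $\kappa<1/3$ and a dense set of discount factors, we give examples with uniformly distributed returns on which the total variation error tends to one, even after iterate averaging.

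The rate rests on an almost-orthogonality inequality for positive mixtures of dilations, which takes the place of a contraction property.

## 1 Introduction

Distributional reinforcement learning estimates the law of a policy's return (Bellemare et al., 2017, 2023). Some features of this law, such as its mean and its conditional value at risk, are continuous in the 1-Wasserstein distance. Likelihoods and probabilities of general events are not. To control them, one has to learn the density.

Peng, Zhang and Zhang (2024) introduced non-parametric distributional TD (NTD), which performs distributional TD updates exactly, with no projection. They proved that it is minimax optimal in the 1-Wasserstein distance, up to logarithmic factors. Categorical and quantile algorithms have atomic iterates, but NTD started from a density produces a density at every step. This leads to our question: *does NTD learn the return density, and for which step sizes?*

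There are reasons for doubt. Each update mixes in a compressed copy of an earlier density, so the iterates acquire structure at ever finer scales. The distributional Bellman operator need not remove this structure, because it is not a contraction in total variation (Chung and Sobel, 1987). Even the model-based plug-in estimator fails when the rewards are fair coin flips and the discount factor is $1/2$ (Remark 4).

We show that NTD succeeds if its step sizes decay as a power of $t$ faster than $t^{-1/3}$, and that this is sharp. Informally, consider $T$ updates with step size about $\alpha$. One sample perturbs the density by about $\alpha$. Later updates spread the perturbation over about $\sqrt{\alpha T}$ spatial scales. Different scales are nearly orthogonal, so its squared norm falls to $\alpha^2/\sqrt{\alpha T}$. Summing over the samples gives $\sqrt{\alpha^3T}$.

### 1.1 Contributions

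First, we prove that NTD estimates the return density for $\kappa>1/3$ under arbitrary reward laws, and we determine its exact worst-case order in $T$ (Theorems 4.1(c) and 4.2). This result assumes uniformly sampled states and some positive Sobolev regularity of the return densities.

Second, for finitely many reward values we remove both assumptions (Theorem 4.3). The return densities only need to exist, and the data may be Markovian.

Third, we show that the exponent $1/3$ cannot be improved (Theorem 4.1). Below it, the iterates can become asymptotically singular to the return distribution while converging to it in the Wasserstein distance. Thus the Robbins–Monro condition $\sum_t\alpha_t^2<\infty$ is more than density estimation needs, and $\alpha_t\to0$ is not enough.

### 1.2 Related Work

**Distributional policy evaluation.** Rowland et al. (2018) proved convergence of categorical TD. Near-minimax Wasserstein bounds are due to Rowland et al. (2024) for a model-based method and to Peng et al. (2024) for NTD and categorical TD. Kaya and Hashemi (2026) give a sharp theory for asynchronous categorical TD.

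Two works are closest to our question. Zhang et al. (2023) bound the total variation error of the model-based estimator, assuming that every *reward* law has a density with an integrable derivative. Peng and Zhang (2026) study online inference for distributional TD, and their Lemma B.1 bounds the supremum of the iterates' densities by the growing quantity $C\exp(Ct^{1-\kappa})$. We know of no earlier convergence theorem for these densities.

| Work | Estimator | Metric | Regularity assumed |
|---|---|---|---|
| Peng et al. (2024) | NTD, categorical TD | Wasserstein, Cramér | none |
| Kaya and Hashemi (2026) | categorical TD | Wasserstein, Cramér | none |
| Zhang et al. (2023) | model-based | total variation | weakly differentiable reward densities |
| Theorem 4.2 | NTD | $L^2$, total variation | return densities in $H^\sigma$, any $\sigma>0$ |
| Theorem 4.3 | NTD | total variation | finitely many rewards, returns have densities |

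**Non-expansive iterations and random subsequences.** In total variation, NTD is a stochastic Krasnosel'skii–Mann iteration. Bravo and Cominetti (2024) analyze such iterations in finite dimension. The link between the noiseless iteration and sums of Bernoulli variables appears in Cominetti et al. (2014).

When unrolled, NTD averages over random subsequences of the data, as a deletion channel does. Jeong and Pernice (2026) study this model as a directed polymer at a fixed retention probability. They distinguish a subsequence from an independent string by correlating aligned blocks; see also Holden et al. (2018). Our proof of Theorem 4.1(a) uses that idea. Our recursive moment bounds follow the second-moment method for weakly disordered polymers (Bolthausen, 1989; Alberts et al., 2014). We handle Markovian noise with the Poisson equation (Benveniste et al., 1990).

Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 presents the almost-orthogonality inequality. Section 6 derives the two convergence theorems from four lemmas, and Section 7 concludes. The appendices contain all remaining proofs.

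## 2 Backgrounds

### 2.1 Markov Decision Processes and Return Distributions

We fix a Markov decision process (MDP) with finite state space $\mathcal S$, finitely many actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. We also fix a policy $\pi$. Put $L=(1-\gamma)^{-1}$, $\mathcal X=[0,L]$ and $b_r(x)=r+\gamma x$.

Let $\eta^\pi(s)$ be the law of the return $\sum_{k\ge0}\gamma^kr_k$ from state $s$. The vector $\eta^\pi$ is the fixed point of the distributional Bellman operator
$$[\mathcal T^\pi\xi](s)=\mathbb E\big[(b_r)_\#\xi(s')\mid s\big],$$
where $(r,s')$ are the reward and next state under $\pi$. This operator is a $\gamma$-contraction in $\bar W_1$, the maximum over states of the 1-Wasserstein distance (Bellemare et al., 2023, Proposition 4.15).

### 2.2 Norms

For a vector $\xi$ of finite signed measures on $\mathcal X$, let $\|\xi\|_1=\max_s|\xi(s)|(\mathcal X)$. The same symbol denotes the induced operator norm. Our error criterion is
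$$\overline{\mathrm{TV}}(\eta,\eta')=\tfrac12\|\eta-\eta'\|_1 .$$

We identify an absolutely continuous measure with its density, extended by zero to $\mathbb R$. We write $\|g\|_2$ for the norm of $L^2(\mathbb R)$, and
$$\hat g(\omega)=\int e^{i\omega x}g(x)\,dx,\qquad \|g\|_{H^\sigma}^2=\int(1+|\omega|)^{2\sigma}|\hat g(\omega)|^2\,d\omega .$$
Uniform densities belong to $H^\sigma$ for every $\sigma<1/2$.

### 2.3 Martingales in Hilbert Space

For a random element $X$ of a Hilbert space and $m\ge2$, write $\|X\|_{(m)}=(\mathbb E\|X\|^m)^{1/m}$. The square function inequality of Burkholder (1988), followed by Minkowski's inequality, shows that Hilbert-valued martingale differences $X_j$ satisfy
$$\Big\|\sum_jX_j\Big\|_{(m)}^2\le(m-1)^2\sum_j\|X_j\|_{(m)}^2. \tag{1}$$

Constants $C$, and those implicit in $\asymp$, may depend on the MDP, the policy, the sampling law, the initialization and the parameters $a,\kappa,\sigma,m$. They never depend on time indices.

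## 3 Distributional Temporal Difference Learning

At time $t$ we observe a transition $z_t=(s_t,r_t,s_t')$ generated by $\pi$. We consider two sampling models.

- **Generative model.** The $z_t$ are i.i.d., and $s_t\sim\mu$ with $\mu_{\min}=\min_s\mu(s)>0$.
- **Markovian data.** We have $s_{t+1}=s_t'$, with an arbitrary initial state. The state chain is irreducible, and $\mu$ denotes its stationary law.

In both cases, $p$ denotes the law of a transition whose first state has law $\mu$.

For $z=(s,r,s')$, let $\mathcal Q_z\xi$ be the vector obtained from $\xi$ by replacing coordinate $s$ with $(b_r)_\#\xi(s')$. Starting from a vector $\eta_0$ of probability measures on $\mathcal X$, NTD computes
$$\eta_t=(1-\alpha_t)\eta_{t-1}+\alpha_t\mathcal Q_{z_t}\eta_{t-1}. \tag{2}$$
Throughout, the step sizes are
$$\alpha_t=\min\{1/2,\ at^{-\kappa}\},\qquad a>0,\quad 0<\kappa<1 .$$

The mean operator is $\mathcal Q=\mathbb E_{z\sim p}\mathcal Q_z=I-\Lambda+\Lambda\mathcal T^\pi$, where $\Lambda=\operatorname{diag}(\mu)$. It fixes $\eta^\pi$. We define
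$$\Psi_{t,T}=\prod_{u=t+1}^T\big((1-\alpha_u)I+\alpha_u\mathcal Q_{z_u}\big),\qquad \Phi_{t,T}=\prod_{u=t+1}^T\big((1-\alpha_u)I+\alpha_u\mathcal Q\big),$$
with later factors on the left. Thus $\eta_T=\Psi_{t,T}\eta_t$.

All these operators are non-expansive in $\|\cdot\|_1$ and preserve absolute continuity. The update (2) also preserves singularity, which is why we initialize at densities.

## 4 Convergence in Total Variation

For $T\ge2$, define
$$\rho_T=\begin{cases}T^{-(3\kappa-1)/4},&1/3<\kappa<1/2,\\ T^{-1/8}\sqrt{\log T},&\kappa=1/2,\\ T^{-(1-\kappa)/4},&1/2<\kappa<1.\end{cases}$$

### 4.1 Lower Bounds for NTD

For integers $q\ge2$ and $d\ge1$, let $M_{q,d}$ be the following MDP with one action. The states are $0,\dots,d-1$, and $s$ moves to $s+1$ modulo $d$. The reward at state $0$ is uniform on $\{0,\frac1{q-1},\dots,1\}$, and all other rewards are zero. The discount factor is $\gamma=q^{-1/d}$.

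By base-$q$ expansion, $\eta^\pi(0)$ is uniform on $[0,q/(q-1)]$. The other return distributions are dilations of it. The discount factors $q^{-1/d}$ are dense in $(0,1)$.

We call $M_{2,1}$ the *coin MDP*. It has one state, so the two sampling models coincide on it.

**Theorem 4.1 (Lower bounds).** *Consider the generative model with uniform $\mu$.*

*(a) Let $\kappa<1/3$. On every $M_{q,d}$ and from every initialization, $\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\to1$ almost surely. The same holds for the averages $(T-T_0)^{-1}\sum_{t=T_0+1}^T\eta_t$, for any choice of $0\le T_0=T_0(T)<T$.*

*(b) Let $\kappa=1/3$. On the coin MDP and from every absolutely continuous initialization, $\liminf_T\mathbb E\,\overline{\mathrm{TV}}(\eta_T,\eta^\pi)>0$.*

*(c) Let $\kappa>1/3$. On the coin MDP with $\eta_0=\eta^\pi$, we have $\mathbb E\,\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\ge\rho_T/C$.*

The proof is in Appendix C.

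**Remark 1 (Weak metrics have no threshold).** Under the generative model,
$$\eta_T-\eta^\pi=\Phi_{0,T}(\eta_0-\eta^\pi)+\sum_{t\le T}\alpha_t\Phi_{t,T}(\mathcal Q_{z_t}-\mathcal Q)\eta_{t-1}.$$
In the maximal Cramér norm, $\mathcal Q$ is a strict contraction and the noise is bounded (Peng et al., 2024). So (1) gives an error $O(T^{-\kappa/2})$ in every $L^m$, for every $\kappa\in(0,1)$. In part (a), the iterates therefore converge almost surely in $\bar W_1$.

### 4.2 Non-Asymptotic Analysis with a Generative Model

**Theorem 4.2 (Arbitrary rewards).** *Consider the generative model with uniform $\mu$, and let $\kappa>1/3$. Suppose that, for some $\sigma>0$, each $\eta^\pi(s)$ has a density $f(s)\in H^\sigma$.*

*If each $\eta_0(s)$ has a density in $H^\sigma$, then for all $m\ge2$ and $T\ge2$ the densities $f_T(s)$ of $\eta_T(s)$ satisfy*
$$\max_s\big(\mathbb E\|f_T(s)-f(s)\|_2^m\big)^{1/m}\le C\rho_T .$$
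*In particular, $\mathbb E\,\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\le C\rho_T$.*

*From every absolutely continuous initialization, $\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\to0$ almost surely.*

By Theorem 4.1(c), the order $\rho_T$ is exact in the worst case, including the logarithm. The best exponent is $1/8$, at $\kappa=1/2$. Particular MDPs may admit faster rates.

**Remark 2 (The Sobolev assumption).** The assumption concerns returns, so the rewards may be discrete, singular or mixed. It holds whenever every reward law has a density. Indeed, the Bellman equation bounds $|\widehat{\eta^\pi(s)}(\omega)|$ by $\prod_{k\ge0}\varphi(\gamma^k\omega)$, where $\varphi$ is the largest modulus of the rewards' characteristic functions. By the Riemann–Lebesgue lemma, this product decays faster than any power. The assumption also holds for one state with fair binary rewards, for almost every $\gamma\in(1/2,1)$ (Peres and Schlag, 2000).

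**Remark 3 (Other sampling schemes).** The proof needs only that all states have the same mean update rate. It therefore also covers synchronous sampling. It covers non-uniform $\mu$ if the step at state $s$ is multiplied by $\mu_{\min}/\mu(s)$.

### 4.3 Almost Sure Convergence with Markovian Data

**Theorem 4.3 (Finitely many rewards).** *Suppose that the rewards take finitely many values and that each $\eta^\pi(s)$ is absolutely continuous. Let $\kappa>1/3$. With Markovian data, or with a generative model for any $\mu$ of full support,*
$$\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\to0\quad\text{almost surely}$$
*from every absolutely continuous initialization.*

Together with Theorem 4.1, this answers our question.

**Corollary 4.4.** *In either sampling model, NTD converges almost surely in total variation for all MDPs and initializations covered by Theorem 4.3 if and only if $\kappa>1/3$.*

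**Remark 4 (The plug-in estimator).** On the coin MDP, the model-based plug-in estimator is the law of $\sum_k2^{-k}R_k$, where the $R_k$ are i.i.d. Bernoulli variables with the empirical mean. By the strong law for binary digits, this law is singular to $\eta^\pi$ unless the empirical mean is exactly $1/2$. Its total variation error is thus $1$ with probability $1-O(T^{-1/2})$. On the same data, NTD with $\kappa>1/3$ is consistent.

## 5 An Almost-Orthogonality Inequality

Let $g_{[k]}(x)=\gamma^{-k}g(\gamma^{-k}x)$. After $k$ Bellman push-forwards, a density $g$ becomes a translate of $g_{[k]}$. A mixture of such push-forwards therefore has the form $\nu*g_{[k]}$ with $\nu\ge0$.

**Theorem 5.1.** *Let $f\in L^2$ be a probability density on $\mathcal X$. Let $\sigma>0$, and let $g\in H^\sigma$ be supported in $\mathcal X$ with $\int g=0$. For any finite non-negative measures $\nu_0,\dots,\nu_N$ on $\mathbb R$,*
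$$\Big\|\sum_{k=0}^N\nu_k*g_{[k]}\Big\|_2^2\le C\,\|g\|_{H^\sigma}^2\sum_{k=0}^N\|\nu_k*f_{[k]}\|_2^2,$$
*where $C$ depends only on $\gamma$ and $\sigma$.*

The proof, in Appendix A, combines two classical ideas. One is Wiener's positivity argument for Fourier transforms. The other is the near orthogonality of mean-zero functions at different scales, familiar from atomic decompositions (Frazier and Jawerth, 1985).

In our application, $g$ is a TD error and $f$ is the return density. The inequality bounds the propagated noise by the propagated signal, and so gives a closed recursion.

## 6 Proof Outlines

### 6.1 Step-Size Estimates

Define
$$D_{t,T}=\sum_{u=t+1}^T\alpha_u,\qquad c_{t,T}=(1+D_{t,T})^{-1/2},\qquad \theta_{t,T}=\sum_{u=t+1}^T\alpha_u^2\,\frac{c_{t,u-1}\,c_{u,T}}{c_{t,T}} .$$
For $\lambda\in(0,1]$, let $w^\lambda_{t,T}$ be the probability mass function on $\mathbb Z$ of a sum of independent Bernoulli$(\lambda\alpha_u)$ variables, $t<u\le T$. Write $w_{t,T}=w^1_{t,T}$ and $\nabla w(k)=w(k)-w(k-1)$. Then $\Phi_{t,T}=\sum_kw_{t,T}(k)\mathcal Q^k$.

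**Lemma 6.1.**

*(i) For fixed $\lambda$, $\|w^\lambda_{t,T}\|_{\ell^2}^2\asymp c_{t,T}$ and $\|\nabla w^\lambda_{t,T}\|_{\ell^1}\le Cc_{t,T}$.*

*(ii) If $T/2\le t<T$, then $\theta_{t,T}\le C\sqrt{\alpha_T^3(T-t)}$.*

*(iii) If $\kappa>1/3$, then $\theta_{t,T}\le Ct^{(1-3\kappa)/2}$ for all $1\le t<T$, and $\sum_{u=1}^T\alpha_u^2c_{u,T}\asymp\rho_T^2$.*

### 6.2 Analysis of Theorem 4.2

Fix $T$ and a state $s_0$. Write $\mathcal Q_{z_u}=I-E_u+A_u$. Here $E_u\xi$ and $A_u\xi$ vanish outside coordinate $s_u$, where they equal $\xi(s_u)$ and $(b_{r_u})_\#\xi(s_u')$ respectively.

We split row $s_0$ of $\Psi_{u,T}$ according to the number of push-forwards. For $k\in\mathbb Z$, set
$$\Psi_T^k\xi=\mathbf 1\{k=0\}\,\xi(s_0),\qquad \Psi_{u-1}^k=\Psi_u^k(I-\alpha_uE_u)+\alpha_u\Psi_u^{k-1}A_u. \tag{3}$$
Backward induction gives
$$[\Psi_{u,T}\xi](s_0)=\sum_k\Psi_u^k\xi,\qquad \Psi_u^k\xi=\sum_s\nu_u^{k,s}*\xi(s)_{[k]}.$$
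The measures $\nu_u^{k,s}$ are non-negative, vanish unless $0\le k\le T-u$, and depend only on $z_{u+1},\dots,z_T$.

Let $F_u^k=\Psi_u^kf$. We regard $F_u=(F_u^k)_k$ as an element of the Hilbert space $\ell^2(\mathbb Z;L^2)$.

Call a vector $g$ *admissible* if its coordinates are supported in $\mathcal X$, have integral zero, and have $H^\sigma$ norm at most a deterministic constant. We apply Theorem 5.1 to each coordinate and use $0\le\nu_u^{k,s}*f(s)_{[k]}\le F_u^k$. For admissible $g$ and numbers $\beta_k\ge0$, this gives the pathwise bound
$$\Big\|\sum_k\beta_k\Psi_u^kg\Big\|_2^2\le C\sum_k\beta_k^2\|F_u^k\|_2^2. \tag{4}$$

The TD error $\zeta_u=(A_u-E_u)f$ is admissible. It depends only on $z_u$, and it has mean zero by the Bellman equation.

The next lemma controls the right side of (4). It holds for every $\kappa\in(0,1)$.

**Lemma 6.2.** *For each $m\ge2$ there is a constant $\theta_*>0$ with the following property. If $\theta_{t,T}\le\theta_*$ for all $n\le t<T$, then $\|F_t\|_{(m)}^2\le Cc_{t,T}$ for all $n\le t\le T$.*

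Telescoping gives
$$\Psi_{n,T}f-f=\sum_{u=n+1}^T\alpha_u\Psi_{u,T}\zeta_u .$$
Taken in the order $u=T,T-1,\dots$, the summands are martingale differences. Under the hypothesis of Lemma 6.2, inequalities (1) and (4) therefore give, for the $L^2$ norm,
$$\big\|[\Psi_{n,T}f-f](s_0)\big\|_{(m)}^2\le C\sum_{u=n+1}^T\alpha_u^2c_{u,T}. \tag{5}$$

Now let $\kappa>1/3$. By Lemma 6.1(iii), some fixed $n\ge1$ satisfies that hypothesis for every $T>n$.

Each update multiplies the largest $H^\sigma$ norm by at most a constant. So if $\eta_0$ has densities in $H^\sigma$, then $f_n-f$ is admissible, and the claimed bound is immediate for $T\le n$. For $T>n$, write
$$f_T-f=\Psi_{n,T}(f_n-f)+(\Psi_{n,T}f-f).$$
By (4), Lemma 6.2 and (5),
$$\|f_T(s_0)-f(s_0)\|_{(m)}^2\le Cc_{n,T}+C\sum_{u=n+1}^T\alpha_u^2c_{u,T}\le C\rho_T^2 .$$
The last step uses Lemma 6.1(iii) and the fact that $\alpha_n$ is a fixed constant. The total variation bound follows from $\|g\|_{L^1}\le\sqrt L\|g\|_2$ on $\mathcal X$.

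For large $m$ we have $\sum_T\rho_T^m<\infty$, which gives almost sure convergence. Any absolutely continuous initialization can be approximated in $\|\cdot\|_1$ by smooth probability densities supported in $\mathcal X$. Since $\Psi_{0,T}$ is non-expansive, almost sure convergence extends to it. ∎

### 6.3 Analysis of Theorem 4.3

The densities may now lie outside $L^2$, so we argue differently. We first compare NTD with its noiseless version in operator norm.

**Lemma 6.3.** *Suppose that the rewards take finitely many values and $\kappa>1/3$. In both sampling models,*
$$\mathbb E\max_{n\le T\le2n}\|\Psi_{n,T}-\Phi_{n,T}\|_1\le Cn^{-(3\kappa-1)/10}\qquad(n\ge1).$$

This lemma assumes nothing about the return distributions. Their absolute continuity enters only through the next one.

**Lemma 6.4.** *Suppose that each $\eta^\pi(s)$ is absolutely continuous. For every vector $\xi$ of probability densities on $\mathcal X$ and every $n$, we have $\|\Phi_{n,T}\xi-\eta^\pi\|_1\to0$ as $T\to\infty$.*

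Let $\varepsilon_j$ be the maximum in Lemma 6.3 for $n=2^j$. Then $\sum_j\mathbb E\varepsilon_j<\infty$, so $\sum_j\varepsilon_j<\infty$ almost surely.

All factors are non-expansive. Replacing $\Psi$ by $\Phi$ one dyadic block at a time therefore gives, for $T\ge2^J$,
$$\|\eta_T-\eta^\pi\|_1\le\sum_{j\ge J}\varepsilon_j+\|\Phi_{2^J,T}\,\eta_{2^J}-\eta^\pi\|_1 .$$
For every realization of the data, $\eta_{2^J}$ is absolutely continuous. By Lemma 6.4, the last term vanishes as $T\to\infty$. Letting $J\to\infty$ completes the proof. ∎

## 7 Conclusions

NTD estimates return densities without any smoothing step. Among polynomial step sizes, its worst-case consistency threshold is $\kappa=1/3$. Under positive Sobolev regularity and uniform sampling, its worst-case error above the threshold has order $\rho_T$.

We have not optimized the dependence of the constants on the horizon or the number of states. Two extensions remain open. One is Theorem 4.2 for Markovian data. The other is consistency when the rewards take infinitely many values and the return densities are merely integrable.

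## Appendix A. Proof of Theorem 5.1

Let $\nu$ be a finite non-negative measure, and let $h>0$. The function $\Delta(\omega)=(1-|\omega|/h)_+$ has a non-negative Fourier transform. Hence, for every $y\in\mathbb R$,
$$\int|\hat\nu(y+\omega)|^2\Delta(\omega)\,d\omega=\iint e^{iy(x-x')}\hat\Delta(x-x')\,\nu(dx)\,\nu(dx')\le\int|\hat\nu(\omega)|^2\Delta(\omega)\,d\omega .$$
Since $\Delta\ge1/2$ on $[-h/2,h/2]$, the integral of $|\hat\nu|^2$ over any interval of length $h$ is at most $2\int_{-h}^h|\hat\nu|^2$.

For $|\omega|\le1/L$ we have $|\hat f(\omega)|\ge\cos1>1/2$. Put $J_j=[j/L,(j+1)/L]$ and take $h=\gamma^{-k}/L$. For every $j\in\mathbb Z$, Plancherel's theorem gives
$$\int_{\gamma^k\omega\in J_j}|\hat\nu_k(\omega)|^2d\omega\le8\int|\hat\nu_k(\omega)\hat f(\gamma^k\omega)|^2d\omega=16\pi\|\nu_k*f_{[k]}\|_2^2. \tag{6}$$

Let $\vartheta(\omega)=\max\{|\omega|^{-2},|\omega|^{2\sigma}\}$. For $\omega\ne0$,
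$$\sum_k\vartheta(\gamma^k\omega)^{-1}\le(1-\gamma^2)^{-1}+(1-\gamma^{2\sigma})^{-1}.$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_k\hat\nu_k(\omega)\hat g(\gamma^k\omega)\Big|^2\le C\sum_k|\hat\nu_k(\omega)|^2\,(\vartheta|\hat g|^2)(\gamma^k\omega).$$
After integrating and applying (6), it remains to show that
$$\sum_{j\in\mathbb Z}\sup_{J_j\setminus\{0\}}\vartheta|\hat g|^2\le C\|g\|_{H^\sigma}^2. \tag{7}$$

For $|\omega|\le1$, the condition $\int g=0$ gives $|\hat g(\omega)|\le L|\omega|\,\|g\|_{L^1}$. So $\vartheta|\hat g|^2\le L^3\|g\|_2^2$ there, and this range meets only $O(L)$ of the intervals.

For $|\omega|>1$, fix a smooth compactly supported $\chi$ equal to one on $\mathcal X$. Then $\hat g=(2\pi)^{-1}\hat g*\hat\chi$. We use Cauchy–Schwarz, the rapid decay of $\hat\chi$, and $1+|\omega|\le(1+|v|)(1+|\omega-v|)$ to get
$$(1+|\omega|)^{2\sigma}|\hat g(\omega)|^2\le C\int\frac{(1+|v|)^{2\sigma}|\hat g(v)|^2}{(1+|\omega-v|)^2}\,dv .$$
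The sum $\sum_j\sup_{\omega\in J_j}(1+|\omega-v|)^{-2}$ is bounded uniformly in $v$. This proves (7). ∎

## Appendix B. Omitted Proofs in Section 6

### B.1 Proof of Lemma 6.1

(i) Write $w=w^\lambda_{t,T}$ and $D=D_{t,T}$. Since $\lambda\alpha_u\le1/2$,
$$|\hat w(\omega)|^2=\prod_u\big(1-2\lambda\alpha_u(1-\lambda\alpha_u)(1-\cos\omega)\big)\le e^{-\lambda D(1-\cos\omega)} .$$
Fourier inversion gives $\max w\le Cc_{t,T}$, and hence $\|w\|_{\ell^2}^2\le Cc_{t,T}$.

By Chebyshev's inequality, $w$ puts mass at least $3/4$ on at most $C/c_{t,T}$ integers. Cauchy–Schwarz then gives the matching lower bound.

A convolution of Bernoulli laws is log-concave, hence unimodal. So $\|\nabla w\|_{\ell^1}=2\max w\le Cc_{t,T}$.

(ii) We have $1+D_{t,T}\le(1+D_{t,u-1})+(1+D_{u,T})$. Hence $\min\{c_{t,u-1},c_{u,T}\}\le\sqrt2\,c_{t,T}$, and
$$\theta_{t,T}\le\sqrt2\sum_{u=t+1}^T\alpha_u^2(c_{t,u-1}+c_{u,T}). \tag{8}$$
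The step sizes are non-increasing, so
$$c_{t,u-1}\le(\alpha_u(u-t))^{-1/2},\qquad c_{u,T}\le(\alpha_T(T-u+1))^{-1/2}.$$
For $u>T/2$ we have $\alpha_u\le2\alpha_T$. Summing proves (ii).

(iii) Since $\kappa>1/3$, the terms of (8) containing $c_{t,u-1}$ sum to at most
$$C\sum_{j\ge1}(t+j)^{-3\kappa/2}j^{-1/2}\le Ct^{(1-3\kappa)/2}.$$
The terms containing $c_{u,T}$ with $u>T/2$ sum to at most $CT^{(1-3\kappa)/2}$, as in (ii). For $u\le T/2$ we have $c_{u,T}\asymp T^{-(1-\kappa)/2}\le u^{-(1-\kappa)/2}$. These terms sum to at most $C\sum_{u>t}u^{-(3\kappa+1)/2}\le Ct^{(1-3\kappa)/2}$. This proves the bound on $\theta_{t,T}$.

The same split gives
$$\sum_{u=1}^T\alpha_u^2c_{u,T}\asymp T^{-(1-\kappa)/2}\sum_{u\le T/2}u^{-2\kappa}\asymp\rho_T^2,$$
because the terms with $u>T/2$ contribute at most a constant times the middle expression. ∎

### B.2 Proof of Lemma 6.2

Put $\lambda=1/|\mathcal S|$ and $g_u=\lambda f-E_uf$. Since $\mu$ is uniform, $g_u$ has mean zero. Also $|g_u|\le f$ pointwise.

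We have $E_uf=\lambda f-g_u$ and $A_uf=\lambda f-g_u+\zeta_u$. Applying (3) to $f$ gives
$$F_{u-1}^k=(1-\lambda\alpha_u)F_u^k+\lambda\alpha_uF_u^{k-1}+\alpha_u\Xi_u^k,\qquad \Xi_u^k=\Psi_u^{k-1}\zeta_u+(\Psi_u^k-\Psi_u^{k-1})g_u .$$
With $\star$ denoting convolution in $k$, this unrolls to
$$F_t=w^\lambda_{t,T}\star F_T+\sum_{u=t+1}^T\alpha_u\,w^\lambda_{t,u-1}\star\Xi_u. \tag{9}$$
The first term has squared norm $\|w^\lambda_{t,T}\|_{\ell^2}^2\|f(s_0)\|_2^2\le Cc_{t,T}$. The remaining terms are martingale differences in decreasing order of $u$.

Write $w=w^\lambda_{t,u-1}$. By (4), the part of $w\star\Xi_u$ containing $\zeta_u$ has squared norm
$$\sum_k\Big\|\sum_jw(k-1-j)\Psi_u^j\zeta_u\Big\|_2^2\le C\sum_{k,j}w(k-1-j)^2\|F_u^j\|_2^2=C\|w\|_{\ell^2}^2\|F_u\|^2 .$$

The part containing $g_u$ equals $(\nabla w)\star(\Psi_u^kg_u)_k$. Positivity gives $|\Psi_u^kg_u|\le F_u^k$. By Young's inequality, this part has norm at most $\|\nabla w\|_{\ell^1}\|F_u\|$.

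Lemma 6.1(i) and $c_{t,u-1}\le1$ now give $\|w\star\Xi_u\|^2\le Cc_{t,u-1}\|F_u\|^2$. Applying (1) to (9), we obtain a constant $C_1$ such that
$$\|F_t\|_{(m)}^2\le C_1c_{t,T}+C_1\sum_{u=t+1}^T\alpha_u^2c_{t,u-1}\|F_u\|_{(m)}^2 .$$

Take $\theta_*=1/(2C_1)$. If $\|F_u\|_{(m)}^2\le2C_1c_{u,T}$ for all $u>t$, then the right side is at most
$$C_1c_{t,T}(1+2C_1\theta_{t,T})\le2C_1c_{t,T}.$$
Backward induction from $t=T$ proves the lemma. ∎

### B.3 Proof of Lemma 6.3

Let $\mathcal E$ be the finite support of $p$. In both sampling models, $(z_t)$ is an irreducible Markov chain on $\mathcal E$ with stationary law $p$. Let $\mathsf K$ be its kernel.

**Step 1: a Hilbert space of words.** For a word $v=v_1\cdots v_k$ over $\mathcal E$, put $p(v)=\prod_ip(v_i)$ and $\mathcal Q_v=\mathcal Q_{v_1}\cdots\mathcal Q_{v_k}$. The empty word $\emptyset$ is included. Give functions on words the Hilbert norm
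$$\|x\|^2=\sum_vx(v)^2/p(v).$$

For $y\in\mathbb R^{\mathcal E}$, define $y\otimes x$ by $(y\otimes x)(ev)=y(e)x(v)$ and $(y\otimes x)(\emptyset)=0$. Then
$$\langle y\otimes x,\,y'\otimes x'\rangle=\Big(\sum_e\frac{y(e)y'(e)}{p(e)}\Big)\langle x,x'\rangle .$$
In particular, $Sx=p\otimes x$ defines an isometry.

Let $\mathcal W$ be the span of the elements $y\otimes x$ with $\sum_ey(e)=0$. It is orthogonal to the range of $S$, so the spaces $S^k\mathcal W$ are mutually orthogonal. Put
$$U_{t,T}=\prod_{u=t+1}^T\big((1-\alpha_u)I+\alpha_uS\big)=\sum_kw_{t,T}(k)S^k .$$
For $x,x_t\in\mathcal W$, we claim that
$$\|U_{t,T}x\|^2\le Cc_{t,T}\|x\|^2,\qquad\Big\|\sum_{t\le T}U_{t,T}x_t\Big\|^2\le\sum_{t\le T}\frac{\|x_t\|^2}{\alpha_t}. \tag{10}$$

The first bound follows from orthogonality and Lemma 6.1(i). For the second, note that $\alpha_tw_{t,T}(k)$ is the probability that the $(k+1)$-th success, counted backward from $T$, occurs at time $t$. Hence $\sum_t\alpha_tw_{t,T}(k)\le1$. By orthogonality and Cauchy–Schwarz,
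$$\Big\|\sum_tU_{t,T}x_t\Big\|^2=\sum_k\Big\|\sum_tw_{t,T}(k)x_t\Big\|^2\le\sum_k\sum_tw_{t,T}(k)\frac{\|x_t\|^2}{\alpha_t},$$
which proves the claim.

**Step 2: lifting NTD.** Fix $n$, and let $n<T\le2n$. Define probability measures on words by
$$P_n=\delta_\emptyset,\qquad P_t=(1-\alpha_t)P_{t-1}+\alpha_t\,\delta_{z_t}\otimes P_{t-1},\qquad\bar P_t=U_{n,t}\delta_\emptyset .$$
Then $\Psi_{n,T}=\sum_vP_T(v)\mathcal Q_v$ and $\Phi_{n,T}=\sum_v\bar P_T(v)\mathcal Q_v$. Therefore
$$\|\Psi_{n,T}-\Phi_{n,T}\|_1\le\sum_v|P_T(v)-\bar P_T(v)|. \tag{11}$$
We also have $\|\bar P_T\|^2=\|w_{n,T}\|_{\ell^2}^2\le Cc_{n,T}$, and
$$P_T-\bar P_T=\sum_{t=n+1}^T\alpha_tU_{t,T}\big[(\delta_{z_t}-p)\otimes P_{t-1}\big]. \tag{12}$$
Fix $m\ge2$, and set
$$\beta=n^{(1-3\kappa)/2}\le1,\qquad M=\max_{n\le t\le2n}\frac{\|P_t\|_{(m)}^2}{c_{n,t}}\in[1,\infty).$$

**Step 3: the noise.** The chain is finite and irreducible, so the Poisson equation $h(z)-\mathsf Kh(z)=\delta_z-p$ has a solution with values in the zero-sum vectors of $\mathbb R^{\mathcal E}$. With $h_t=\mathsf Kh(z_t)$,
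$$\delta_{z_t}-p=\big(h(z_t)-h_{t-1}\big)+\big(h_{t-1}-h_t\big).$$

The first bracket is a bounded martingale difference. By (1), (10) and Lemma 6.1(iii), its contribution to (12) has squared $(m)$-norm at most
$$C\sum_t\alpha_t^2c_{t,T}\,Mc_{n,t-1}=CM\theta_{n,T}\,c_{n,T}\le CM\beta\,c_{n,T}.$$

Let $R$ be the contribution of the second bracket. We sum by parts and use $U_{t-1,T}=U_{t,T}((1-\alpha_t)I+\alpha_tS)$. This gives
$$R=\alpha_{n+1}U_{n+1,T}[h_n\otimes P_n]-\alpha_T\,h_T\otimes P_{T-1}+\sum_{t=n+2}^TU_{t,T}(x_t+Sx_t'),$$
where
$$x_t=h_{t-1}\otimes\big(\alpha_tP_{t-1}-\alpha_{t-1}(1-\alpha_t)P_{t-2}\big),\qquad x_t'=-\alpha_{t-1}\alpha_t\,h_{t-1}\otimes P_{t-2}.$$

Both $x_t$ and $x_t'$ lie in $\mathcal W$. On $[n,2n]$ we have $\alpha_t\asymp\alpha_n$ and $|\alpha_t-\alpha_{t-1}|\le C\alpha_n^2$. Also $\|P_{t-1}-P_{t-2}\|\le C\alpha_n\|P_{t-2}\|$. Hence $\|x_t\|+\|x_t'\|\le C\alpha_n^2\|P_{t-2}\|$.

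The isometry $S$ commutes with $U_{t,T}$, so (10) applies to both sums. With Minkowski's inequality, it gives
$$\|R\|_{(m)}^2\le CM\Big(\alpha_n^2c_{n,T}+\alpha_n^3\sum_{t=n}^{T-1}c_{n,t}\Big)\le CM(\alpha_n^2+n\alpha_n^3)\,c_{n,T}\le CM\beta^2c_{n,T}.$$
Here we used $\sum_{t=n}^{T-1}c_{n,t}\le C(T-n)c_{n,T}$.

Combining the two contributions,
$$\|P_T-\bar P_T\|_{(m)}^2\le CM\beta\,c_{n,T}. \tag{13}$$
It follows that $M\le C+CM\beta$. Since $\beta\to0$, the quantity $M$ is bounded for all large $n$.

**Step 4: total variation.** Under both $P_T$ and $\bar P_T$, the word length has law $w_{n,T}$. For $B\ge1$, at most $3B/c_{n,T}$ lengths lie within $B/c_{n,T}$ of $D_{n,T}$. By Chebyshev's inequality, the other lengths have total probability at most $B^{-2}$.

The weights $p(v)$ sum to one over the words of each length. Cauchy–Schwarz therefore gives
$$\sum_v|P_T(v)-\bar P_T(v)|\le\sqrt{3B/c_{n,T}}\;\|P_T-\bar P_T\|+2B^{-2}.$$
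Take $B=\beta^{-1/5}$. By (11) and (13), the $L^m$ norm of $\|\Psi_{n,T}-\Phi_{n,T}\|_1$ is at most $C\beta^{2/5}=Cn^{-(3\kappa-1)/5}$.

Taking the maximum over $T$ costs a factor $n^{1/m}$. Choosing $m=10/(3\kappa-1)$ proves the lemma for large $n$. For the remaining $n$ it is trivial, since the operator norm is at most $2$. ∎

### B.4 Proof of Lemma 6.4

By non-expansiveness, we may assume that the densities $\xi(s)$ are bounded by some $B$. The operator $\mathcal Q$ contracts $\bar W_1$ by the factor $1-\mu_{\min}(1-\gamma)$, so $\mathcal Q^k\xi\to\eta^\pi$ in distribution. We first show that these densities are uniformly integrable.

Fix $k$ and $s$. Expanding $\mathcal Q^k$ gives a random increasing affine map $b:\mathcal X\to\mathcal X$ and a random state $s^*$ such that
$$[\mathcal Q^k\xi'](s)=\mathbb E\,b_\#\xi'(s^*)\quad\text{for every }\xi'.$$

Let $A$ be a Borel set. Let $G_A(x)$ be the supremum of $|A\cap J|/|J|$ over intervals $J\ni x$, where $|\cdot|$ is Lebesgue measure. Taking $J=b(\mathcal X)$,
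$$b_\#\xi(s^*)(A)\le BL\frac{|A\cap J|}{|J|}\le BL\int G_A\,d\big(b_\#\eta^\pi(s^*)\big),$$
because the last measure is a probability measure on $J$. We take expectations and use $\mathcal Q^k\eta^\pi=\eta^\pi$. For every $\epsilon>0$,
$$[\mathcal Q^k\xi](s)(A)\le BL\int G_A\,d\eta^\pi(s)\le BL\big(\epsilon+\eta^\pi(s)\{G_A>\epsilon\}\big).$$
The Hardy–Littlewood maximal inequality gives $|\{G_A>\epsilon\}|\le2|A|/\epsilon$. Since $\eta^\pi(s)$ is absolutely continuous, the left side tends to zero as $|A|\to0$, uniformly in $k$.

By the Dunford–Pettis theorem, $\mathcal Q^k\xi\to\eta^\pi$ weakly in $L^1(\mathcal X)^{\mathcal S}$. We finish with the standard mean ergodic argument. Each $\xi-\mathcal Q^k\xi$ lies in the range of $I-\mathcal Q$. So $\xi-\eta^\pi$ lies in the weak closure of that subspace, which equals its norm closure. By Lemma 6.1(i),
$$\|\Phi_{n,T}(I-\mathcal Q)\|_1\le\|\nabla w_{n,T}\|_{\ell^1}\to0 .$$
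Since $\|\Phi_{n,T}\|_1\le1$, it follows that $\Phi_{n,T}(\xi-\eta^\pi)\to0$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Proof of Part (a)

We construct sets that carry almost all the mass of $\eta_T(0)$ and almost none of the mass of $\eta^\pi(0)$.

**A sample from the iterate.** Write $r_t=\mathbf 1\{s_t=0\}\,e_t/(q-1)$, where the $e_t$ are i.i.d. uniform on $\{0,\dots,q-1\}$ and independent of $(s_t)$. Expanding $\Psi_{0,T}$ shows that, given the data, the following procedure produces $X\sim\eta_T(0)$.

A walker starts at state $0$ and scans the times $T,T-1,\dots,1$. Whenever $s_t$ is its current state, it collects $r_t$ and moves to $s_t'$ with probability $\alpha_t$. At the end it draws a terminal value from $\eta_0$ at its current state. The variable $X$ is the discounted sum of the collected rewards and the terminal value.

Unconditionally, the indicators of moves are independent Bernoulli$(\alpha_t/d)$ variables, independent of $(e_t)$. Let $N_t$ count the moves at times greater than $t$, and put $\ell_t=\mathbb EN_t/d$. Set
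$$\epsilon=\frac{1-3\kappa}4,\qquad\Delta=T^{(1-\kappa)/2+\epsilon},\qquad T'=\lfloor T/2\rfloor,\qquad K=\lfloor\ell_{T'}+\Delta\rfloor+1 .$$
Both $\ell_{T'}$ and $\ell_0-\ell_{T'}$ have order $T^{1-\kappa}$, while $\Delta=o(T^{1-\kappa})$. By Bernstein's inequality, the event
$$\mathcal G=\{|N_t/d-\ell_t|\le\Delta\text{ for all }0\le t\le T\}$$
fails with probability at most $CT\exp(-T^{2\epsilon}/C)$.

From now on $T$ is large. On $\mathcal G$, the walker makes at least $dK$ moves. Let $\tau_k$ be the time of move number $dk+1$, at which it leaves state $0$. Then $X\in J(e_{\tau_0},\dots,e_{\tau_{K-1}})$, where
$$J(y)=\frac1{q-1}\sum_{k<K}q^{-k}y_k+[0,q^{-K}L],\qquad y\in\{0,\dots,q-1\}^K .$$

**The test.** Let $\phi(e)=\mathbf 1\{e=0\}-1/q$. It has mean zero under the uniform law, and $q^{-2}\le\phi^2\le1$. Define
$$\mathcal B=\{(t,k):T'<t\le T,\ k\ge0,\ |k-\ell_t|\le\Delta\},\qquad\Sigma(y)=\sum_{(t,k)\in\mathcal B}\phi(e_t)\phi(y_k).$$
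Every pair in $\mathcal B$ has $k<K$, and $|\mathcal B|\le CT\Delta$. Let $V_T$ be the union of the intervals $J(y)$ with $\Sigma(y)\ge\ell_{T'}/(4q^2)$.

For independent centered variables with $|Y_i|\le1$, two applications of (1) give
$$\Big\|\sum_{i<j}a_{ij}Y_iY_j\Big\|_{(m)}^2\le(m-1)^4\sum_{i<j}a_{ij}^2. \tag{14}$$
Our choice of $\Delta$ gives $\sqrt{T\Delta}/\ell_{T'}\le CT^{-\epsilon/2}$.

**Mass under $\eta^\pi(0)$.** Each $J(y)$ has mass at most $Lq^{-K}$. Let $Y$ be a uniform digit string independent of the data. By (14) and Markov's inequality,
$$\mathbb E\,\eta^\pi(0)(V_T)\le L\,\mathbb P\big(\Sigma(Y)\ge\ell_{T'}/(4q^2)\big)\le CT^{-m\epsilon/2}.$$

**Mass under $\eta_T(0)$.** Condition on move times for which $\mathcal G$ holds, and substitute $y_k=e_{\tau_k}$ in $\Sigma$.

Since $N_{\tau_k}=dk$, every $k$ with $\tau_k>T'$ satisfies $(\tau_k,k)\in\mathcal B$. There are at least $\ell_{T'}-\Delta\ge\ell_{T'}/2$ such indices. Their terms are squares, and they sum to at least $\ell_{T'}/(2q^2)$.

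Every other term has the form $\phi(e_t)\phi(e_u)$ with $t\ne u$. Each unordered pair occurs at most twice, because $k\mapsto\tau_k$ is injective. By (14), these terms have a sum with conditional $(m)$-norm at most $C\sqrt{T\Delta}$. Therefore
$$\mathbb E\,\eta_T(0)(V_T^c)=\mathbb P(X\notin V_T)\le\mathbb P(\mathcal G^c)+CT^{-m\epsilon/2}.$$

**Conclusion.** Take $m=4/\epsilon$, so that both bounds are summable in $T$. Almost surely, $\sum_T\eta^\pi(0)(V_T)<\infty$ and $\eta_T(0)(V_T)\to1$.

Let $V^{(n)}=\bigcup_{t\ge n}V_t$. For fixed $n$, its mass under $\eta_T(0)$ tends to one. The same holds for the averages in the theorem, since they give vanishing weight to any fixed set of times. On the other hand, $\eta^\pi(0)(V^{(n)})\to0$ as $n\to\infty$. Both total variation errors therefore tend to one. ∎

### C.2 Proof of Parts (b) and (c)

On the coin MDP, write $x=\sum_{k\ge0}2^{-k}(1+y_k)/2$ with $y_k\in\{\pm1\}$. Under $\eta^\pi$, the $y_k$ are independent uniform signs. Put $e_t=2r_t-1$.

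On densities relative to $\eta^\pi$, the push-forward by $b_{r_t}$ acts as
$$Z(y_0,y_1,\dots)\longmapsto(1+e_ty_0)\,Z(y_1,y_2,\dots).$$
Its mean is the shift. Fix $0\le n<T$, and let $Z$ be the relative density of $\Psi_{n,T}\eta^\pi$. Averaging over all samples except the $t$-th, where $n<t\le T$, gives
$$\mathbb E[Z\mid e_t,y]=1+\alpha_te_t\sum_kw_{t,T}(k)\,y_k .$$

In the rest of the proof, norms and inner products are taken under $\mathbb P\otimes\eta^\pi$. Define
$$Y=\sum_{t=n+1}^T\sum_k\alpha_tw_{t,T}(k)\,e_ty_k,\qquad v^2=\sum_{t=n+1}^T\alpha_t^2c_{t,T}.$$
The conditional expectations above and Lemma 6.1(i) give $\langle Z-1,Y\rangle=\|Y\|_{L^2}^2\asymp v^2$. By (14), $\|Y\|_{L^4}\le9\|Y\|_{L^2}$. Hölder's inequality gives
$$\|Y\|_{L^2}^2\le\|Z-1\|_{L^1}^{1/2}\,\|Z-1\|_{L^2}^{1/2}\,\|Y\|_{L^4}.$$
Hence
$$2\,\mathbb E\,\overline{\mathrm{TV}}(\Psi_{n,T}\eta^\pi,\eta^\pi)=\|Z-1\|_{L^1}\ge\frac{v^2}{C\|Z-1\|_{L^2}}. \tag{15}$$

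For (c), take $n=0$. Then $v\asymp\rho_T$ by Lemma 6.1(iii), and $\|Z-1\|_{L^2}\le C\rho_T$ by Theorem 4.2. Inequality (15) gives the claim.

For (b), take $n=\lceil(1-\delta)T\rceil$ with a fixed $\delta\in(0,1/2)$. Since $\kappa=1/3$, Lemma 6.1(ii) gives $\theta_{t,T}\le C\sqrt\delta$ for $n\le t<T$. If $\delta$ is small enough, (5) applies with $m=2$ and gives $\|Z-1\|_{L^2}\le Cv$. For large $T$,
$$v^2\ge(T-n)\,\alpha_T^2\,c_{n,T}\ge\sqrt\delta/C .$$
So the left side of (15) stays bounded away from zero.

Finally, $\mathbb E[\eta_T\mid z_{n+1},\dots,z_T]=\Psi_{n,T}\Phi_{0,n}\eta_0$. By Jensen's inequality and non-expansiveness,
$$\mathbb E\,\overline{\mathrm{TV}}(\eta_T,\eta^\pi)\ge\mathbb E\,\overline{\mathrm{TV}}(\Psi_{n,T}\eta^\pi,\eta^\pi)-\overline{\mathrm{TV}}(\Phi_{0,n}\eta_0,\eta^\pi).$$
The last term tends to zero by Lemma 6.4. ∎

## References

- T. Alberts, K. Khanin and J. Quastel (2014). The intermediate disorder regime for directed polymers in dimension 1+1. *Annals of Probability* 42.
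- M. G. Bellemare, W. Dabney and R. Munos (2017). A distributional perspective on reinforcement learning. *ICML*.
- M. G. Bellemare, W. Dabney and M. Rowland (2023). *Distributional Reinforcement Learning*. MIT Press.
- A. Benveniste, M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- E. Bolthausen (1989). A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics* 123.
- M. Bravo and R. Cominetti (2024). Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM Journal on Control and Optimization* 62.
- D. L. Burkholder (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- K.-J. Chung and M. J. Sobel (1987). Discounted MDP's: distribution functions and exponential utility maximization. *SIAM Journal on Control and Optimization* 25.
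- R. Cominetti, J. A. Soto and J. Vaisman (2014). On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics* 199.
- M. Frazier and B. Jawerth (1985). Decomposition of Besov spaces. *Indiana University Mathematics Journal* 34.
- N. Holden, R. Pemantle, Y. Peres and A. Zhai (2018). Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783.
- R. Jeong and F. Pernice (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.
- E. C. Kaya and A. Hashemi (2026). A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866.
- Y. Peng and L. Zhang (2026). Online inference in distributional temporal-difference learning. arXiv:2608.14408.
- Y. Peng, L. Zhang and Z. Zhang (2024). Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811.
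- Y. Peres and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal* 102.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh (2018). An analysis of categorical distributional reinforcement learning. *AISTATS*.
- M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney (2024). Near-minimax-optimal distributional reinforcement learning with a generative model. arXiv:2402.07598.
- L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang (2023). Estimation and inference in distributional reinforcement learning. arXiv:2309.17262.
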